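# The analytic center cutting plane method on affine monotone variational inequalities: exponential in the worst case, polynomial under bounded asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the analytic center method of Goffin, Marcotte and Zhu (1997), which makes central cuts and keeps all of them. We exhibit a strongly monotone linear map on the unit cube of $\mathbb R^n$, with coefficients of $O(n^2)$ bits, on which the method needs $2^{\Omega(n)}$ cuts to reach accuracy $2^{-2n^2}$, however the approximate centers are chosen. The cause is the asymmetry of the matrix. For an affine monotone map of asymmetry at most $\sigma$, on a polytope given by $m$ inequalities, $O(mL+n\sigma^2L^2)$ cuts suffice, where $L$ is logarithmic in $\sigma$ and in the inverse relative accuracy. Convex quadratic programs have $\sigma=1$. Conversely, $\Omega(\sigma/\ln^3\sigma)$ cuts can be necessary when $n$ and $L$ are only $O(\ln^3\sigma)$.

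*Keywords:* Variational inequalities; Analytic centers; Cutting planes; Worst-case complexity; Asymmetry

## 1. Introduction

Goffin, Marcotte and Zhu [8] carried the analytic center cutting plane method over from convex feasibility problems to variational inequalities. For Lipschitz pseudo-co-coercive maps they derived from the analysis of Goffin, Luo and Ye (see [7]) an iteration bound of order $\varepsilon^{-4}$, up to a logarithm. The estimates for related methods [13, 14] are also powers of $1/\varepsilon$; see the survey [9].

Bounds polynomial in $\ln(1/\varepsilon)$ are known for modified barrier methods that shift and delete cuts [3, 15]. They are also known for ellipsoid-type methods, applied to monotone problems [12] or to Lipschitz problems with a Minty solution [2]. We know of no published result that decides whether the algorithm of [8] admits such a bound on affine problems. The question is more rigid than its analogue for general oracles, since one matrix and one vector, fixed in advance, must produce all the cuts.

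This paper answers that question and identifies the parameter on which the answer depends.

* The algorithm needs exponentially many cuts on an explicit strongly monotone linear map whose data have polynomial length. This map satisfies all the hypotheses of [8]. Neither a careful choice of approximate centers nor averaging the iterates helps (Theorem 1 and Corollary 1).
* The number of cuts is polynomial for every symmetric positive semidefinite matrix, regardless of its rank or condition number. For a general monotone matrix it is polynomial in the dimension, the number of constraints, the logarithm of the relative accuracy and the asymmetry $\sigma$. The same bound holds for Lipschitz, strongly pseudomonotone maps, with $\sigma$ a bound on the condition number (Theorem 2).
* When the other parameters are polylogarithmic in $\sigma$, the worst case lies between $\sigma^{1-o(1)}$ and $\sigma^{2+o(1)}$. We do not determine the exact exponent.

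The potential estimates in Lemma 1 and the determinant argument in Lemma 4 are standard tools of this subject [7, 13, 16]. Geometrically scaled data are familiar from the lower bounds for the simplex method [11] and for path-following methods [1].

Section 2 fixes the notation and recalls the algorithm. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats polynomial objectives and quadratic constraints.

## 2. Basic concepts and definitions

Let $C\subset\mathbb R^n$ be a full-dimensional polytope of diameter $d$, given by $m$ linear inequalities. Let $F:C\to\mathbb R^n$ be continuous, with $\|F\|\le M$ on $C$. Norms without a subscript are Euclidean. A point $x^*\in C$ solves $\mathrm{VI}(F,C)$ if $F(x^*)^T(x-x^*)\ge0$ for all $x\in C$. The gap functions are

$$g_P(x)=\max_{y\in C}F(x)^T(x-y),\qquad g_D(x)=\max_{y\in C}F(y)^T(x-y),$$

and $x\in C$ is an *$\varepsilon$-solution* if $g_P(x)\le\varepsilon$. For monotone $F$ one has $g_D\le g_P$.

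The map $F$ is *strongly pseudomonotone* with modulus $\beta>0$ if, for $x,y\in C$,

$$F(x)^T(y-x)\ge0\ \Longrightarrow\ F(y)^T(y-x)\ge\beta\|y-x\|^2 .$$

It is *pseudo-co-coercive* with modulus $\alpha>0$ if this holds with $\alpha\|F(y)-F(x)\|^2$ on the right.

The *asymmetry* of an affine monotone map $F(x)=Qx+q$ is the least $\sigma\ge1$ such that

$$|u^TQv|\le\sigma\sqrt{(u^TQu)(v^TQv)}\qquad\text{for all }u,v\in\mathbb R^n, \tag{1}$$

and is infinite if there is none. This is a form of the classical angle-boundedness constant [5]; related measures of asymmetry appear in [10]. It is invariant under changes of coordinates. It equals 1 when $Q$ is symmetric and is finite when $Q+Q^T$ is positive definite.

Fix $\eta\in[0,1)$. An *$\eta$-center* of a system $Ax\le b$ is a point whose slack vector $s=b-Ax$ is positive and for which some vector $y$ satisfies

$$A^Ty=0,\qquad \sum_i(y_is_i-1)^2\le\eta^2. \tag{2}$$

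This is the approximate analytic center used in [8]. Note that (2) forces $y>0$. Unless otherwise stated, implied constants depend only on $\eta$. The following is Algorithm 1a of [8].

**Algorithm 1**

*Step 0 (start).* Let $k=0$, and let $C^0=C$, with its $m$ inequalities.

*Step 1 (center).* Choose any $\eta$-center $x^k$ of the system that defines $C^k$.

*Step 2 (test).* If $g_P(x^k)\le\varepsilon$, stop.

*Step 3 (cut).* Let $a^k=F(x^k)$. Form $C^{k+1}$ by appending the inequality

$$s_k(x):=(a^k)^T(x^k-x)\ge0 .$$

Replace $k$ by $k+1$ and go to Step 1.

Let $\varphi_k(x)$ be the sum of the logarithms of the $m+k$ slacks of $C^k$, and let $P_k=\max\varphi_k$. Set

$$H_k=-\nabla^2\varphi_k(x^k),\qquad w_k=\big((a^k)^TH_k^{-1}a^k\big)^{1/2}.$$

Lemmas 1, 2 and 4 hold for arbitrary nonzero normals $a^k$.

**Lemma 1.** *The potentials satisfy:*

(a) $P_k\le\varphi_k(x^k)-\ln(1-\eta)$;

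(b) $P_{k+1}\le P_k+\ln\big(w_k/(1-\eta)^2\big)$;

(c) $P_{k+1}\ge P_k+\ln\dfrac{(1-\eta)\,s_k(v)}{3(m+k+1)}$ *for every $v\in C^k$ with $s_k(v)>0$.*

**Proof.** Let $x$ be interior to $C^k$, and let $\xi_i>-1$ be the relative change of the $i$th slack from $x^k$ to $x$. Put $\omega=\|\xi\|$, so that $\omega^2=(x-x^k)^TH_k(x-x^k)$. By (2), $\sum y_is_i\xi_i=0$, and hence $\sum\xi_i\le\eta\omega$.

Let $\psi(u)=u-\ln(1+u)$. We have $\psi(\xi_i)\ge\psi(|\xi_i|)$. The function $u\mapsto\psi(\sqrt u)$ is concave and vanishes at 0, so it is subadditive. Thus $\sum\psi(\xi_i)\ge\psi(\omega)$, and

$$\varphi_k(x)\le\varphi_k(x^k)+\ln(1+\omega)-(1-\eta)\omega .$$

Write $u=(1-\eta)\omega$, so that $1+\omega\le(1+u)/(1-\eta)$. Part (a) follows from $1+u\le\exp u$. Part (b) follows from $s_k(x)\le w_k\omega$ and $u(1+u)\le\exp u$.

For (c), take $x=x^k+(v-x^k)/(m+k+1)$. Each old slack retains at least the fraction $1-1/(m+k+1)$ of its value, so $\varphi_k(x)\ge\varphi_k(x^k)-\ln3$. The new slack is $s_k(v)/(m+k+1)$. Now apply (a). □

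## 3. A linear map that requires exponentially many cuts

The lower bound rests on two lemmas. The first says that only a small proportion of the earlier cuts can be nearly tight at an analytic center.

**Lemma 2.** *Let $k\ge1$. For each $j<k$, let $v^j\in C^j$ satisfy $s_j(v^j)>0$. Then*

$$\sum_{j<k}\ln\frac{s_j(v^j)}{s_j(x^k)}\le k\ln\frac{3(m+k)}{(1-\eta)^2}. \tag{3}$$

**Proof.** Summing Lemma 1(c) gives

$$P_k\ge P_0+\sum_{j<k}\ln s_j(v^j)-k\ln\frac{3(m+k)}{1-\eta}.$$

Lemma 1(a) and $\varphi_0(x^k)\le P_0$ give

$$P_k\le P_0+\sum_{j<k}\ln s_j(x^k)-\ln(1-\eta).$$

Together these imply (3). □

We now define the example. For the rest of this section, $n\ge3$ and $C=[0,1]^n$, with its usual $m=2n$ inequalities. Choose an integer $t\ge6$ and numbers

$$0<\theta\le\frac{1-\eta}{8},\qquad 0\le\delta\le\theta^t .$$

Let $F(x)=Qx$, where

$$Q_{pl}=\begin{cases}\theta^{p+l},&p<l,\\ \delta\,\theta^{2p},&p=l,\\ -\theta^{p+l},&p>l.\end{cases} \tag{4}$$

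This map is monotone and 1-Lipschitz, and we may take $M=1$. If $\delta>0$, it is strongly monotone and pseudo-co-coercive, in both cases with modulus $\delta\theta^{2n}$, and its only solution is the origin.

Because $Q$ is almost skew-symmetric, each cut passes close to the origin. The coordinates of the center are driven down one after another, and every few coordinates the earlier cuts become nearly tight. By Lemma 2, this can happen only after those cuts have been heavily outnumbered.

To make this precise, associate with $x\in C$ the vector $z$ given by $z_p=\theta^px_p$, and write $z^k$ for the vector associated with $x^k$. Then $F_p(x)=\theta^pG_p(z)$, where

$$G_p(z)=\delta z_p+\sum_{l>p}z_l-\sum_{l<p}z_l .$$

Since $G(z)^Tz=\delta\|z\|^2$, the slack of cut $j$ is

$$s_j(x)=\delta\|z^j\|^2-G(z^j)^Tz . \tag{5}$$

From $0\le z_p\le\theta^p$ and $\delta\le\theta\le1/8$ we obtain

$$\sum_{l\ge p}z_l\le\tfrac87\theta^p,\qquad |G_p(z)|\le\|z\|_1,\qquad G_p(z)\le3\theta^{p+1}-\sum_{l<p}z_l . \tag{6}$$

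Moreover, $G_p(z)$ is nonincreasing in $p$, because

$$G_p(z)-G_{p+1}(z)=(1+\delta)z_p+(1-\delta)z_{p+1}. \tag{7}$$

Define the *level* $i_k$ as the largest $p$ such that $G_p(z^j)>0$ for some $j<k$, with $i_k=0$ if there is no such $p$. The level is nondecreasing in $k$, and $i_0=0$.

**Lemma 3.** *In every run of Algorithm 1 on (4), the following hold with $i=i_k$.*

(a) *If $p>i$, then $x^k_p\ge(1-\eta)/2$, and hence $z^k_p\ge4\theta^{p+1}$.*

(b) *If $i\le n-2$ and cut $k$ is made, then $i_{k+1}\le i+1$. In addition, the unit vector $e_{i+2}$ lies in $C^k$, and $s_k(e_{i+2})\ge3\theta^{2i+4}$.*

(c) $\|z^k\|_1\le4\theta^i$.

**Proof.** (a) Let $y^+$ and $y^-$ be the multipliers in (2) of $x_p\le1$ and $-x_p\le0$. Let $y_j$ be that of cut $j$. The $p$th equation of (2) is

$$y^+-y^-+\sum_{j<k}y_jF_p(x^j)=0 .$$

Since $p>i$, every $F_p(x^j)$ is nonpositive. Therefore

$$\frac{1+\eta}{1-x^k_p}\ge y^+\ge y^-\ge\frac{1-\eta}{x^k_p},$$

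which gives $x^k_p\ge(1-\eta)/2\ge4\theta$.

(b) By (a), $z^k_{i+1}\ge4\theta^{i+2}$. Hence (6) gives

$$G_{i+2}(z^k)\le3\theta^{i+3}-4\theta^{i+2}\le-3\theta^{i+2}.$$

By (7), $G_p(z^k)<0$ for all $p\ge i+2$, so $i_{k+1}\le i+1$. By (5),

$$s_j(e_{i+2})\ge-\theta^{i+2}G_{i+2}(z^j).$$

The right side is nonnegative for $j<k$ and is at least $3\theta^{2i+4}$ for $j=k$.

(c) The case $i=0$ follows from (6). Otherwise, let $j<k$ be the first index with $G_i(z^j)>0$. By (7), $i_j<i$, so (a) gives $z^j_i\ge4\theta^{i+1}$. By (6), $\sum_{l<i}z^j_l\le3\theta^{i+1}$, and so $\|z^j\|_1\le2\theta^i$. Using (7) and (6), we find

$$G_p(z^j)\ge(1-\delta)z^j_i\ge3\theta^{i+1}\quad(p<i),\qquad G_p(z^j)\ge-2\theta^i\quad(p>i).$$

The point $x^k$ satisfies cut $j$. Thus (5) yields

$$0<s_j(x^k)\le4\theta^{2i+1}-3\theta^{i+1}\sum_{p<i}z^k_p+\tfrac{16}{7}\theta^{2i+1}.$$

It follows that $\sum_{p<i}z^k_p\le\frac{44}{21}\theta^i$. The remaining coordinates sum to at most $\frac87\theta^i$, which proves (c). □

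**Theorem 1.** *Apply Algorithm 1 to the map (4) with $\varepsilon\le\theta^{2n}$ and any choice of $\eta$-centers. Let $K$ be the first index with $x^K_{n-1}<(1-\eta)/2$, or $K=\infty$ if there is none.*

*Every convex combination $x$ of iterates $x^k$ with $k<K$ satisfies $g_P(x)\ge g_D(x)>\theta^{2n}$ and lies at distance at least $(1-\eta)/2$ from the solution set. In particular, the algorithm makes at least $K$ cuts. If $K$ is finite, then*

$$K\ge\left(\frac{\ln R}{B}\right)^{\lfloor(n-2)/t\rfloor},\qquad\text{where }R=\theta^{5-t},\quad B=\ln\frac{3(2n+K)}{(1-\eta)^2}. \tag{8}$$

**Proof.** For every $x\in C$,

$$g_D(x)\ge F(e_n)^T(x-e_n)\ge\theta^n\sum_{l<n}z_l-\delta\theta^{2n}. \tag{9}$$

If $x_{n-1}\ge(1-\eta)/2$, then $z_{n-1}\ge4\theta^n$, and the right side of (9) exceeds $\theta^{2n}$. Every solution has $x_{n-1}=0$. Indeed, the solution is the origin when $\delta>0$, and (9) applies when $\delta=0$. This proves the assertions about convex combinations.

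Suppose that $K$ is finite. By Lemma 3(a), $i_K\ge n-1$. By Lemma 3(b), the level takes each of the values $1,\dots,n-1$. Let $N_i$ be the first index at which it equals $i$, so that

$$1\le N_1<N_2<\dots<N_{n-1}\le K.$$

Fix $i\ge1$ with $i+t\le n-1$, and let $k=N_{i+t}$. For $j<N_i$ we have $i_k\ge i_j+t+1$. By (5), (6) and Lemma 3(c),

$$s_j(x^k)\le\delta\|z^j\|_1^2+\|z^j\|_1\|z^k\|_1\le16\,\theta^{2i_j}(\theta^t+\theta^{t+1})\le18\,\theta^{2i_j+t}.$$

For these $j$, take $v^j=e_{i_j+2}$. By Lemma 3(b), $v^j\in C^j$ and

$$\frac{s_j(v^j)}{s_j(x^k)}\ge\frac{\theta^{4-t}}6\ge R .$$

For $N_i\le j<k$, take $v^j=x^k$, for which the ratio is 1. Lemma 2 now gives

$$N_i\ln R\le N_{i+t}\,B .$$

Applying this for $i=1,\,1+t,\,1+2t,\dots$ proves (8). □

**Corollary 1.** *Each of the following holds for a strongly monotone linear map of the form (4) on the unit cube, and for every choice of $\eta$-centers.*

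(a) *For all large $n$ there is a map whose coefficients have $O(n^2)$ bits on which Algorithm 1, with $\varepsilon=2^{-2n^2}$, makes at least $2^{\lfloor(n-2)/6\rfloor}$ cuts.*

(b) *For fixed $n\ge8$ and all small $\varepsilon$, there is a map whose coefficients have $O(\ln(1/\varepsilon))$ bits on which it makes at least*

$$c(n,\eta)\left(\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\right)^{\lfloor(n-2)/6\rfloor}$$

*cuts, where $c(n,\eta)>0$.*

(c) *For all large $\sigma$ there are a map of asymmetry at most $\sigma$ and a tolerance $\varepsilon$, with $n$ and $\ln(1/\varepsilon)$ both $O(\ln^3\sigma)$, for which it makes $\Omega(\sigma/\ln^3\sigma)$ cuts.*

**Proof.** We take $\delta=\theta^t$ throughout, and may assume that $K$ is finite.

(a) Let $t=6$ and $\theta=2^{-n}$, so that $R=2^n$. Suppose $K<2^{\lfloor(n-2)/6\rfloor}$. For large $n$ this gives $B\le\frac12\ln R$, which contradicts (8).

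(b) Let $t=6$, and let $\theta$ be the smallest integer power of 2 with $\theta^{2n}\ge\varepsilon$. Then $\ln R\ge\frac1{2n}\ln(1/\varepsilon)-\ln2$. If $K\ge(\ln R)^n$, the claim follows. Otherwise $B$ is at most $\ln\ln R$ times a constant depending on $n$ and $\eta$, and (8) gives the claim.

(c) Let $\theta=(1-\eta)/8$, $n=n(t)=2+t\lceil\ln^2R\rceil$ and $\varepsilon=\theta^{2n}$. Suppose $B\le\ln R-1$. Then $\ln R/B\ge\exp(1/\ln R)$, and (8) gives $K\ge R$. This forces $B>\ln R$, a contradiction. Hence $B>\ln R-1$, and

$$K\ge(1-\eta)^2R/9-2n .$$

In the variables $z$, the matrix of the map has norm at most $n$ and symmetric part $\delta I$. The asymmetry is therefore at most $n\theta^{-t}$. Choose the largest $t$ with $n(t)\theta^{-t}\le\sigma$. Then $t=O(\ln\sigma)$, so $n(t)$ and $n(t+1)$ are $O(\ln^3\sigma)$. Maximality gives $R>\theta^6\sigma/n(t+1)$, and the claim follows. □

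**Remark 1.** In part (a), the pseudo-co-coercivity modulus satisfies $\ln(1/\alpha)=O(n^2)$. Thus Theorem 2 of [8] cannot be improved to a bound polynomial in $n$, $\ln(1/\varepsilon)$ and $\ln(1/\alpha)$, even for linear maps. Returning a weighted average of these centers, in the manner of [6], does not change this conclusion.

## 4. A polynomial bound under bounded asymmetry

The classical analysis bounds the slack of each old cut through the diameter of $C$. We compare it instead with the slack of the same cut at a point near the solution, and we do so only among cuts of comparable quality.

**Lemma 4.** *Suppose that $K$ cuts have been made. Let $x^\circ$ be an interior point of $C$ and $r>0$, with $s_k(x^\circ)\ge r\|a^k\|$ for all $k<K$. Suppose that, for some $\kappa\ge1$, the cuts can be divided into $J$ groups so that*

$$s_j(x^k)\le\kappa\,s_j(x^\circ)\qquad\text{whenever }j<k\text{ are in the same group}. \tag{10}$$

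*Then, with $\lambda=3\kappa^2/(1-\eta)^4$ and $\Delta=P_0-\varphi_0(x^\circ)$,*

$$K\le4\Delta+2\lambda Jn\,\ln\!\big(1+2\lambda Jd^2/r^2\big). \tag{11}$$

**Proof.** Put $c_j=d\,a^j/(\kappa s_j(x^\circ))$, so that $\|c_j\|\le d/r$. Let

$$V_k=I+\sum c_jc_j^T,\qquad u_k=c_k^TV_k^{-1}c_k,$$

where the sum runs over the indices $j<k$ in the group of $k$.

Every ray from $x^k$ leaves $C$ within distance $d$. The original inequalities therefore contribute at least $I/d^2$ to $H_k$. Together with (10), this gives $H_k\succeq V_k/d^2$, and hence

$$w_k^2\le\kappa^2s_k(x^\circ)^2u_k .$$

The point $x^\circ$ is interior to $C^K$, so $\varphi_K(x^\circ)\le P_K$. Summing Lemma 1(b), we obtain

$$0\le2\Delta+\sum_{k<K}\ln\frac{w_k^2}{(1-\eta)^4s_k(x^\circ)^2}\le2\Delta+\sum_{k<K}\big(\ln(\lambda u_k)-1\big).$$

By Bernoulli's inequality, $\ln(\lambda u_k)\le\lambda\ln(1+u_k)$. Within one group, the product of the numbers $1+u_k$ equals $\det(I+\sum c_jc_j^T)$, where the sum now runs over the whole group. Bounding this determinant through the trace gives

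$$K\le2\Delta+\lambda Jn\,\ln\!\Big(1+\frac{Kd^2}{nr^2}\Big).$$

Finally, let $K_0=2\lambda Jn$. For $u\ge0$ we have $\ln(1+Ku)\le\ln(1+K_0u)+K/K_0$. Substituting this and rearranging gives (11). □

**Theorem 2.** *Let $\sigma\ge1$, and assume one of the following:*

(i) *$F$ is affine and monotone, with asymmetry at most $\sigma$;*

(ii) *$F$ is strongly pseudomonotone with modulus $\beta$, and Lipschitz continuous with constant at most $\sigma\beta$.*

*Let $0<\varepsilon\le Md$ and $L=\ln(2\sigma Md/\varepsilon)$. For every choice of $\eta$-centers, Algorithm 1 stops with an $\varepsilon$-solution after*

$$O\big(mL+n\sigma^2L^2\big)$$

*cuts.*

**Proof.** Fix a solution $x^*$, and let $\rho(x)=F(x)^T(x-x^*)\le Md$. In case (i), $\rho(x)\ge(x-x^*)^TQ(x-x^*)$. In case (ii), $\rho(x)\ge\beta\|x-x^*\|^2$. Using (1) in the first case and the Lipschitz condition in the second, we get

$$(F(x)-F(x^*))^T(x^*-y)\le\sigma\sqrt{\rho(x)\rho(y)} .$$

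Since $F(x^*)^T(x^*-y)\le0$, it follows that

$$F(x)^T(x-y)\le\rho(x)+\sigma\sqrt{\rho(x)\rho(y)}\qquad(x,y\in C). \tag{12}$$

In particular, $g_P(x)\le2\sigma\sqrt{Md\,\rho(x)}$.

Suppose that $K$ cuts have been made, and set $\tau=\varepsilon^2/(8\sigma^2M^2d^2)$. For $k<K$ we have $g_P(x^k)>\varepsilon$, so

$$2\tau Md<\rho(x^k)\le Md .$$

Let $\bar x$ maximize $\varphi_0$, and put $x^\circ=x^*+\tau(\bar x-x^*)$. Each original slack at $x^\circ$ is at least $\tau$ times its value at $\bar x$. Hence $\Delta\le m\ln(1/\tau)$. Also,

$$s_k(x^\circ)\ge\rho(x^k)-\tau Md\ge\tfrac12\rho(x^k)\ge\tau Md, \tag{13}$$

so we may take $r=\tau d$ in Lemma 4.

Group the indices according to the interval $(2^{-l-1}Md,\,2^{-l}Md]$ that contains $\rho(x^k)$. There are $J\le\log_2(1/\tau)$ groups. If $j<k$ are in the same group, then (12) and (13) give

$$s_j(x^k)\le(1+\sqrt2\,\sigma)\rho(x^j)\le5\sigma\,s_j(x^\circ).$$

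Thus Lemma 4 applies with $\kappa=5\sigma$. Since $\ln(1/\tau)\le3L$ and $\ln\sigma\le L$, inequality (11) gives the stated bound. □

**Remark 2.** For a convex quadratic program, the bound is $O(mL+nL^2)$. On the unit cube, with $M=1$ and the tolerance of Corollary 1(a), every symmetric positive semidefinite matrix therefore needs only $O(n^5)$ cuts. The matrix of that corollary needs $2^{\Omega(n)}$.

**Remark 3.** For the parameters of Corollary 1(c), Theorem 2 gives $O(\sigma^2\ln^9\sigma)$ cuts, against the lower bound $\Omega(\sigma/\ln^3\sigma)$. This lower bound also applies to case (ii). Indeed, passing to the variables $z$ preserves $\eta$-centers and gaps, and $G$ is strongly monotone with modulus $\delta$ and Lipschitz with constant $n$ on the box $\prod_p[0,\theta^p]$.

## 5. Extensions

*Convex polynomials.* Let $F=\nabla f$, where $f$ is a polynomial of degree $D\ge1$ that is convex on $C$. Then $0\le f(x)-f(x^*)\le\rho(x)$. On a segment $[x,y]\subset C$, the values of $f-f(x^*)$ therefore lie in $[0,\mu]$, where $\mu=\max\{\rho(x),\rho(y)\}$.

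By Markov's inequality [4], a polynomial of degree at most $D$ that maps $[0,1]$ into $[0,\mu]$ has derivative at most $D^2\mu$ in absolute value on $[0,1]$. Hence

$$F(x)^T(x-y)\le D^2\max\{\rho(x),\rho(y)\}.$$

Let $0<\varepsilon\le Md$. As long as $\rho(x^k)>\varepsilon$, the grouping argument of Theorem 2 applies with $\tau=\varepsilon/(2Md)$ and $\kappa=4D^2$. Thus an iterate with $f(x^k)-f(x^*)\le\varepsilon$ appears within $O(mL+nD^4L^2)$ cuts, where now $L=\ln(2DMd/\varepsilon)$.

*Convex quadratic constraints.* Let $F$ and $\varepsilon$ be as in Theorem 2(i). Replace the feasible set by

$$X=\{x\in C:\ h_1(x)\le0,\dots,h_\nu(x)\le0\},$$

where the $h_i$ are convex quadratic functions with $\|\nabla h_i\|\le M$ on $C$. Assume that $C$ contains a ball of radius $r_0>0$ whose center $\hat x$ satisfies $h_i(\hat x)\le-Mr_0$ for all $i$. As proposed in [8, Section 4], an infeasible center is cut with the gradient of a violated constraint. A feasible center is tested and cut as before, with the gap taken over $X$.

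Let $x^*$ solve $\mathrm{VI}(F,X)$, and put $x^\circ=x^*+\tau(\hat x-x^*)$, with $\tau$ as in Theorem 2. Inequality (12) holds on $X$, so (13) and the grouping argument remain valid for the cuts given by $F$.

For a constraint $h$, write $h(y)=h(x)+\nabla h(x)^T(y-x)+|y-x|_h^2$, where $|\cdot|_h$ is a seminorm. If cuts $j<k$ both come from $h$, then $h(x^j)$ and $h(x^k)$ are positive, and

$$s_j(x^\circ)=h(x^j)-h(x^\circ)+|x^j-x^\circ|_h^2\ge\tau Mr_0,$$

$$s_j(x^k)\le h(x^j)+|x^j-x^k|_h^2\le2s_j(x^\circ)+2s_k(x^\circ).$$

Group these cuts by their constraint and by the dyadic interval that contains $s_j(x^\circ)\in[\tau Mr_0,Md]$. Set $L'=\ln\big((\nu+1)d/(\tau r_0)\big)$. Lemma 4 applies with

$$\kappa=6\sigma,\qquad r=\tau r_0,\qquad J=O((\nu+1)L').$$

The ball of radius $r$ about $x^\circ$ lies in $C$, so $\Delta\le m\ln(1+d/r)$. The method therefore finds an $\varepsilon$-solution of $\mathrm{VI}(F,X)$ within

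$$O\big(mL'+(\nu+1)n\sigma^2L'^2\big)$$

cuts. With $\sigma=1$, this covers bounded, strictly feasible convex programs with quadratic objective and quadratic constraints.
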